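# Counting Collisions Suffices: Minimax Regret for Asynchronous Multi-player Bandits under Continuous Turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized asynchronous multi-player bandits, players enter and leave unannounced and share no clock. Existing guarantees charge every arrival a cost polynomial in the number of arms, so they say nothing about a large network of short-lived players. We prove that this cost is unnecessary. With $K$ arms, $T$ steps and $M$ players in total, a single algorithm has regret $\widetilde O(\sqrt{KMT})$ for all reward means and all schedules with at most $K$ simultaneous players. The bound contains no reward gap and no additive term. A matching lower bound shows that the minimax regret with at most $m$ simultaneous players is $\widetilde\Theta(\min\{mT,\sqrt{KMT}\})$ for all parameter values. The players exchange no messages, need no common labels for the arms, know neither $m$ nor $M$, and store $O(\log KT)$ numbers each. Each player explores at a rate inversely proportional to the number of times her own arm has been hit.

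## 1 Introduction

In the multi-player multi-armed bandit (MP-MAB) problem, several players repeatedly choose among $K$ arms with unknown means. Players who choose the same arm collide and earn nothing. The standard application is spectrum sharing, with channels as arms and radios as players.

Players who start together can take ranks and encode their statistics in deliberate collisions. They then essentially match a central controller (Boursier and Perchet, 2019; Wang et al., 2020). Boursier and Perchet regarded such protocols as a loophole of the synchronous model and proposed studying unsynchronized players instead.

Fan, Zhao, Li and Wang (2025) study the general asynchronous model, in which $M$ players arrive and leave at arbitrary times. With at most $m\le K/2$ players present at once and minimum gap $\Delta$, their algorithm ACE has regret
$$O\big(m^{3/2}M\sqrt{T\log T}+mKM\log T/\Delta^2+m^2KM\log T+(mKM)^2\big).$$
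They leave open how to remove the restriction $m\le K/2$ and the factor $M$. As possible remedies they suggest ranks and collision-coded messages.

A bound that charges each arrival a polynomial in $K$ misses the regime that motivates the model. In a large network, $M$ grows linearly with $T$, and somebody arrives or leaves at almost every step. A device may stay for fewer steps than there are channels, so it cannot even try each arm once. We ask whether such a population can still earn nearly the optimal reward, and at what rate.

### 1.1 Our Contribution

We determine the minimax regret of the asynchronous model in all its parameters, up to logarithmic factors. There are three challenges.

1. The right amount of probing depends on the load and on the turnover, and both are unknown.
2. A good arm freed by a departure must be found by one of the possibly few players on worse arms. These players do not know who they are.
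3. Comparing two close arms takes a long time, during which other players keep arriving and probing the same arms.

Our algorithm, **Probing Inversely to the Collision Count (PICC)**, handles the first two challenges with one rule. A player whose arm has been hit $N$ times explores at rate $1/N$. Heavy probing raises all counters and thereby limits itself. Conversely, a player becomes slow only after the population has done enough probing to pay for her delay. For the third challenge, comparisons share an arm by time division, with priority given to short ones.

PICC has regret $\widetilde O(\sqrt{KMT})$. Our lower bound holds even with a global clock and free communication among the players present. Thus clocks, messages and common arm labels improve the worst-case regret by at most polylogarithmic factors. At constant load, the loss per player and step is $\widetilde O(1/\sqrt{\text{mean lifetime}})$, however large the network. To our knowledge, this is the first MP-MAB regret bound that is nontrivial for lifetimes shorter than $K$.

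## 2 Preliminaries

We use the model of Fan et al. (2025). There are $K\ge2$ arms and $T$ steps. The rewards $X_k(t)\in[0,1]$ are independent and identically distributed over time for each arm, and independent across arms. The means satisfy $\mu_1\ge\dots\ge\mu_K$, in an order unknown to the players.

Player $j\in[M]$ is active on a nonempty interval $[T^j_{\rm start},T^j_{\rm end}]\subseteq[T]$. This schedule is arbitrary but fixed in advance. At each active step she pulls an arm $\pi^j(t)$. She observes the indicator $\eta^j(t)$ that another player pulled the same arm, and the reward $r^j(t)=(1-\eta^j(t))X_{\pi^j(t)}(t)$. She knows only $K$, $T$, her own observations and her private randomness.

With $m_t$ the number of active players, the regret is
$$R(T)=\sum_{t=1}^T\sum_{k\le m_t}\mu_k-\mathbb E\sum_{t=1}^T\sum_{j\text{ active}}r^j(t).$$

**Assumption 1.** For every $t$, $m_t\le K$.

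In particular $M\le KT$, so $M\le\sqrt{KMT}$.

## 3 Algorithm

### 3.1 Notations

For a sufficiently large absolute constant $C_0$, set
$$\ell=\lceil C_0\ln(KT)\rceil,\qquad \kappa=\ell^{-3},\qquad p=\ell^8,\qquad \tau=\ell p^4,\qquad A=4p\tau .$$
For each *scale* $i\in\{0,\dots,\ell-1\}$, set
$$\delta_i=2^{-i},\qquad w_i=4\tau/\delta_i^2,\qquad \theta_i=(\ell-i)\ell^3,\qquad \lfloor u\rfloor_i=\delta_i\lfloor u/\delta_i\rfloor,$$
and let $\theta_\ell=0$. An *offset* is a random integer $G$ with $\Pr[G=g]\propto2^{-\mathrm{dist}(g,[3\ell,12\ell])}$. Each $g\in[3\ell,12\ell]$ has probability at least $1/(10\ell)$.

Player $j$ keeps a *home* arm $h^j$, a *level* $L^j$ and a *counter* $N^j$. The level is a lower confidence bound on the mean of her home. Neither the level nor the counter ever decreases. She is a *newcomer* until she has a home, and a *resident* afterwards. An arm is *vacant* if it is nobody's home.

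**Algorithm 1: PICC (player $j$).** Start with $L^j=0$ and $N^j=A$.

*Entry phase.* Repeat the following *attempt* until it succeeds. Draw a uniform arm $k$ and pull it for $\tau$ steps. If at most $\kappa\tau/2$ pulls collide, set $h^j=k$.

*Resident phase.* At every step:

1. For $i=0,1,\dots,\ell-1$ with $N^j\ge A/\delta_i$, launch a *campaign* of scale $i$ with probability $\delta_i/N^j$, unless $\ell$ campaigns are already running. Every running campaign without a current test starts one (Algorithm 2).
2. If a test has reserved this step, pull its arm. Otherwise the step is *free*. In a free step, select at most one test: each scanning or seating test with probability $1/p$, and each claiming test with probability $\kappa$. Pull the selected test's arm. If none is selected, make a *home pull* of $h^j$.
3. Add one to $N^j$ if a home pull collided or a new test drew $h^j$.
4. After a collision-free home pull, set $L^j\leftarrow\max\{L^j,\hat\mu-\sqrt{\ell/n}\}$. Here $\hat\mu$ averages the $n$ collision-free home pulls since $h^j$ was last assigned.
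5. Advance the tests, completing claims first and one at a time. End a campaign of scale $i$ once the durations $d$ of its finished tests satisfy $\sum\sqrt d\ge\sqrt{w_i}$.

**Algorithm 2: a test of scale $i$.** Draw an offset $G$ and an independent uniform arm $k$. Set the *target* $y=\lfloor L^j\rfloor_i+G\delta_i$.

1. *Scan* for $\tau$ steps. Let $C$ be the number of the test's pulls that collide. Drop the test if $p^2C/\tau>\theta_i$.
2. *Seat.* Continue until one of its pulls is collision-free. Drop the test if this does not happen within $\tau$ steps.
3. *Sample.* The test is now *seated*. It reserves every $p$-th step after that pull, until it is $w_i-\tau$ steps old. Drop it as soon as one of the following holds:
   - its last $\ell$ sampling pulls collided;
   - its $n\ge1$ collision-free sampling pulls have a mean $\hat\mu$ with $|\hat\mu-y|>\delta_i+\sqrt{\ell/n}$;
   - $L^j\ge y-3\delta_i$.
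4. *Claim* for $\tau$ steps. If at most $\kappa^2\tau/2$ of these pulls collide and $L^j<y-3\delta_i$, then *move*: set $h^j=k$ and $L^j=y-3\delta_i$.

### 3.2 Entry Phase

A newcomer takes any arm on which she meets few collisions, as in Musical Chairs (Rosenski et al., 2016). Owners and claimers pull often enough to be noticed, whereas tests that are only measuring an arm do not keep her out.

### 3.3 Resident Phase

As in ACE, a resident mostly exploits, occasionally probes, and infers occupancy from collision frequencies. A campaign of scale $i$ looks for an arm about $\ell\delta_i$ above her level. It costs $\widetilde O(1/\delta_i)$, so every scale spends at rate $\widetilde O(1/N^j)$. Giving equal budgets to all scales is familiar from Hyperband (Li et al., 2018).

The decreasing thresholds $\theta_i$ prevent long tests from filling an arm's time slots and excluding short ones. This is trunk reservation, borrowed from loss networks (Kelly, 1991). The geometric tails of $G$ make neighboring targets comparably likely, as in differential privacy (Dwork et al., 2006).

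We use three immediate facts throughout.

- A test lasts between $\tau$ and $w_i$ steps, unless its player leaves.
- A campaign has $\sum\sqrt d<2\sqrt{w_i}$, lasts fewer than $2w_i$ steps, and makes at most one claim.
- A player has at most $\ell$ reserved steps among any $p$ consecutive ones.

**Remark 1.** Players use collisions only to avoid one another and to set their probing rates. No estimate, arm index, rank or time is transmitted. Arms are drawn uniformly, so each player may label them differently.

## 4 Theoretical Analysis

**Theorem 1.** There is an absolute constant $C$ such that, for all reward distributions and all schedules satisfying Assumption 1, PICC has
$$R(T)\le\sqrt{KMT}\,\big(C\ln(KT)\big)^{C}.$$

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $1\le m\le\min\{K,M\}$. For every algorithm there are Bernoulli arms and a schedule, with at most $M$ players and $m_t\le m$, on which
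$$R(T)\ge c\min\{mT,\sqrt{KMT}\}.$$
This holds even if the players know the schedule and the time, and simultaneously active players communicate freely.

Since $R(T)\le mT$ always holds, the two theorems determine the minimax regret. Substituting in Theorem 1 also gives the following.

**Corollary 1.** Suppose that $\sum_tm_t\ge\alpha KT$, and let $\bar T=\sum_tm_t/M$ be the mean lifetime. The regret of PICC per player and step is $\widetilde O(1/\sqrt{\alpha\bar T})$.

We now outline the proof of Theorem 1. Complete proofs are in Appendices B and C.

*Proof sketch.* Write $a\lesssim b$ if $a\le\ell^{c}b$ for an absolute constant $c$. State variables indexed by $t$ are taken at the beginning of step $t$, before its random draws. A *visit* is an attempt or a test. Let $H_t$ be the number of newcomers, and define
$$\varepsilon_t=\sum_{j\text{ resident}}\frac1{N^j(t)},\qquad U=\sum_{\text{visits}}\sqrt{\text{duration}},\qquad W=\sum_{\text{campaigns}}\frac1{\delta_{\text{scale}}}.$$

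Appendix B defines a failure event $\mathcal E$ of probability at most $(KT)^{-10}$. Put $\mu_{h^j}=0$ for a newcomer. Then $R(T)\le\mathsf A+\mathsf B+1$, where
$$\mathsf A=\mathbb E\Big[\mathbb 1_{\overline{\mathcal E}}\sum_{t,j}\big(\mu_{h^j(t)}-(1-\eta^j(t))\mu_{\pi^j(t)}\big)\Big],\qquad 
\mathsf B=\mathbb E\Big[\mathbb 1_{\overline{\mathcal E}}\sum_t\Big(\sum_{k\le m_t}\mu_k-\sum_j\mu_{h^j(t)}\Big)\Big].$$
The term $\mathsf A$ is the cost of probing, and $\mathsf B$ is the cost of having the wrong homes.

**Lemma 1.** $\sum_t\mathbb E[\varepsilon_t+H_t]+\mathbb E[W]+\mathbb E[U]\lesssim\sqrt{KMT}$.

The idea is that every counter grows at a rate of at least about $\varepsilon_t/K$. Hence $\sum_t\varepsilon_t^2/K$ is controlled by $\sum_j\sum_t(N^j(t+1)-N^j(t))/N^j(t)\le M\ell$.

**Lemma 2.** $\mathsf A\lesssim\mathbb E[U]$.

**Lemma 3.** $\mathsf B\lesssim\sqrt{KMT}$.

For the idea of Lemma 3, suppose that $a_t$ players lie below some level while $v_t$ slightly better arms are vacant. Each of these players improves at a rate of about $v_t/(N^j\Phi)$. The quantity $\Phi$ measures the difficulty of searching at that level, and its average over levels is $\widetilde O(K)$.

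Weighting an improvement by $N^j/a_t$ therefore recovers $\sum_tv_t/\Phi$. The counter $N^j$ is at most about the number of visits per arm during the player's stay. After exchanging sums, the weights $1/a_t$ form a harmonic series. This bounds the misallocation by the total probing effort.

Lemmas 1–3 together give Theorem 1. ∎

## 5 Limitations and Future Work

The exponent of the logarithm in Theorem 1 is large, and we have not optimized it. The result concerns rates, and we report no experiments. For a fixed instance with few players and large gaps, the bound for ACE can be smaller than ours.

The analysis uses collision sensing, a common step length, and a schedule that does not react to the play. Heterogeneous rewards would need a new idea, because an optimal matching can require a player to move to an arm that is worse for her.

## Appendix A. Related Work

Boursier and Perchet (2024) survey the field. The closest work is Fan et al. (2025). The table compares results for changing populations, with logarithmic factors omitted.

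| Work | Requirements | Regret |
|---|---|---|
| Rosenski et al. (2016) | Global clock, known gap, restricted event times | $\mathrm{poly}(K,1/\Delta)\sqrt{MT}$ |
| Hanawal and Darak (2018) | Known gap and turnover; global clock or sensing before transmission | $\mathrm{poly}(K,1/\Delta)\sqrt{MT}$ |
| Boursier and Perchet (2019) | No departures (collision sensing not needed) | $MK/\Delta^2+M^2K/\mu_M$ |
| Fan et al. (2025) | $m\le K/2$ | $m^{3/2}M\sqrt T+mKM/\Delta^2+(mKM)^2$ |
| PICC | $m\le K$ | $\sqrt{KMT}$ |

For a fixed synchronous population, Bubeck et al. (2021) obtain $\widetilde O(\mathrm{poly}(K)\sqrt T)$ without communication, using shared randomness. Gan (2026) obtains $\widetilde O(m^{3/2}\sqrt{KT})$ for adversarial rewards without collision sensing, using messages. Richard et al. (2024) and Arroues-Paykin et al. (2026) study players that are activated at random, against a different benchmark.

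Chen et al. (2026) track stable matchings under silent departures, at a cost linear in the time of the last population change. Lykouris et al. (2016) allow high turnover in games and guarantee a constant fraction of the optimal welfare. Here that fraction tends to one.

## Appendix B. Proof of Theorem 1

Let $\mathcal F_t$ be the history of all players before step $t$. We use the following terms.

- A *tenure* runs from one assignment of a player's home to the next assignment or to her departure.
- A player is *heavy* on an arm while it is her home, or while she attempts or claims it.
- A visit or campaign is *in progress at $t$* if it began before $t$ and has not ended.
- The *chance* of an outcome of a pull is its conditional probability just before the players select their pulls for that step.

Let $q_s$ be the number of visits started at step $s$, divided by $K$. Put $Q^j(t)=\sum_{T^j_{\rm start}\le s<t}q_s$.

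### B.1 The good event

Let $\overline{\mathcal E}$ be the event that all of the following hold.

- **(G1)** Every empirical mean of $n$ rewards used by the algorithm is within $\sqrt{\ell/n}$ of its true mean.
- **(G2)** Every offset lies in $[2\ell,13\ell]$, and nobody ever runs $\ell$ campaigns at once.
- **(G3)** For all $k$ and $t$, the players active at $t$ start at most $\ell^2$ tests on arm $k$ during $(t-3\tau,t]$. We call these tests *recent at $t$*.
- **(G4)** In every attempt, scan, seating stage and claim, the numbers of collided and of collision-free pulls are within $\tau/p^2$ of the sums of their chances. Among any $\ell$ successive sampling pulls of a test, the number that collide is at most $\ell/2$ plus twice the sum of their chances of colliding.
- **(G5)** The sampling pulls of one test collide with the home pulls of one tenure at most $\ell^2$ times.
- **(G6)** For all $j$ and $t$, at most $2Q^j(t)+\ell$ visits started before $t$ drew the then-current home of $j$.
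- **(G7)** For all $t\le s$ and $i$, the residents of step $t$ have at most $32\tau\varepsilon_t/\delta_i+\ell$ campaigns of scale at most $i$ that are launched at or after $t$ and running at $s$.

**Lemma 4.** $\Pr[\mathcal E]\le(KT)^{-10}$.

*Proof.* Property (G1) and the first part of (G4) follow from Lemma 9, since $\sqrt{\tau\ell}=\tau/p^2$. An offset is out of range with probability at most $2^{-\ell}$.

The second part of (G4), the second part of (G2), and (G3), (G6) and (G7) follow from Lemma 10. The relevant sums of conditional probabilities are bounded as follows.

- For (G2), the bound is $\sum_i2w_i\delta_i^2/A\le1$.
- For (G3), it is $3\ell$, because a player starts at most $\ell$ tests in $\tau$ consecutive steps.
- For (G6), it is $Q^j(t)$.
- For (G7), it is $\sum_{i'\le i}2w_{i'}\delta_{i'}\varepsilon_t\le16\tau\varepsilon_t/\delta_i$.

For (G5), suppose that such a collision occurs at step $s$. A home pull at $s$ makes step $s+p$ free, and a free step is a home pull with probability at least $1-\ell^{-2}$. So with conditional probability at least $1-1/\ell$, the owner makes home pulls at $s+p,\dots,s+(\ell-1)p$, for as long as the tenure lasts. In that case the sampling stage or the tenure ends. More than $\ell^2$ collisions require $\ell$ successive failures of this trial, which has probability at most $\ell^{-\ell}$.

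A union bound over polynomially many events in $K,T,\ell$ completes the proof, for $C_0$ large. ∎

### B.2 Visits and counters

Call a visit *undisturbed* if no other player is heavy on its arm while it runs.

**Lemma 5.** On $\overline{\mathcal E}$, the following hold.

1. A test reaches its claim only if $|\mu_k-y|\le3\delta_i$. Consequently $L^j\le\mu_{h^j}$ always.
2. Different players have different homes.
3. Tests seated on one arm use different residues modulo $p$. At most $\theta_i+2\ell^2$ of them have scale at least $i$. In particular there are at most $2\ell^4$ of them.
4. Consider an undisturbed visit whose player stays until its end. If it is an attempt, it succeeds. If it is a test of scale $i$ with $|\mu_k-y|\le\delta_i$, and at most $\ell^2$ tests of scale at most $i$ are seated on $k$ at its start, then it ends with $L^j\ge y-3\delta_i$.

*Proof of 1.* A completed sampling stage lasts at least $w_i-3\tau\ge\tau/\delta_i^2$ steps. It therefore contains at least $\tau/(\ell p\delta_i^2)\ge\ell/\delta_i^2$ collision-free pulls. Now apply (G1) and the second dropping rule.

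*Proof of 2.* Suppose two players share a home. The one who obtained it first, or either one in case of a tie, was heavy on it throughout the other's claim or attempt. At least $0.9\tau$ of those steps were unreserved for both. In each such step the chance of a collided pull was at least $\kappa^2$ for a claim, and at least $\kappa$ for an attempt. By (G4), the claim or attempt failed, a contradiction.

*Proof of 3.* If two seated tests had the same residue, the later seating pull would have collided or fallen on a reserved step.

Among the seated tests of scale at least $i$, take the one that started last, say at step $s$. At most $\ell^2$ of these tests started after $s-2\tau$, by (G3). The remaining $n$ tests were seated throughout its scan. At least $(n-\ell)\tau/p$ steps of that scan were free for the scanner and carried another player's sampling pull. By (G4), $p^2C/\tau\ge n-\ell-1$. The scan passed, so $n\le\theta_i+\ell+1$.

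*Proof of 4.* Suppose at most $n$ tests are seated on $k$ at any time and nobody else is heavy on it. Over $p$ consecutive steps, the chances that another player pulls $k$ then sum to at most $n+\ell^2$, because scanning and seating tests are recent.

During the scan, each seated test has scale above $i$, or was already seated at the start, or is recent. Thus $n\le\theta_{i+1}+4\ell^2$. By (G4), $p^2C/\tau\le\theta_{i+1}+5\ell^2+1\le\theta_i$, so the scan passes.

At all times $n+\ell^2\le2\ell^4$, so the average chance of interference is at most $2\kappa/\ell$. By (G4), the attempt or claim has few enough collisions. Also by (G4), the seating stage succeeds, since otherwise its chances of a collision-free pull would sum to at least $\tau/(2p)$.

A sampling pull collides with chance at most $\ell^2/p$, so (G4) excludes the first dropping rule. Property (G1) excludes the second. Every remaining way for the test to end gives $L^j\ge y-3\delta_i$. ∎

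**Lemma 6.** On $\overline{\mathcal E}$, if $N^j(t)\ge6A$ then $N^j(t)\le32\tau Q^j(t)$.

*Proof.* A visit that starts on the current home of $j$ adds at most $3\tau+\ell^2\le4\tau$ to her counter during that tenure.

Next consider the visits in progress when a tenure begins. After $2\tau$ steps, each of them has ended, is claiming, or is seated. The claims end within $\tau$ more steps. There are at most $2\ell^4$ seated tests, and each contributes at most $\ell^2+\tau$. Together these visits contribute at most $3\tau+4\ell^4\tau\le p\tau$.

Moves of scale $i$ set the level to distinct points of $\delta_i\mathbb Z\cap(0,1]$, and they require $1/\delta_i\le N^j(t)/A$. So she has had at most $1+2N^j(t)/A$ tenures. By (G6),
$$N^j(t)\le A+4\tau\big(2Q^j(t)+\ell\big)+p\tau\big(1+2N^j(t)/A\big).$$
Since $A=4p\tau$, this gives $N^j(t)\le3A+16\tau Q^j(t)$. ∎

### B.3 Proof of Lemma 1

*Residents.* Let $\phi_t(j,j')$ indicate that $j$ and $j'$ are residents and that step $t$ is free for both. We allow $j=j'$. Suppose nobody has $\ell$ campaigns running at the beginning of step $t$.

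If $j'\ne j$ and $\phi_t(j,j')=1$, then with probability $1/(pKN^{j'}(t))$ player $j'$ launches a campaign of scale $0$, draws $h^j$, and pulls it at once. These events are independent over $j'$, and their probabilities sum to at most one. Independently, $j$ makes a home pull with probability at least $1/2$. She also draws her own home with probability at least $1/(KN^j(t))$. Hence
$$\Pr[N^j\text{ increases at }t\mid\mathcal F_t]\ge\frac1{8pK}\sum_{j'}\frac{\phi_t(j,j')}{N^{j'}(t)} .$$

The sum of $1/N^j(t)$ over the steps at which $N^j$ increases is at most $\ell$. Steps at which somebody has $\ell$ campaigns occur only on $\mathcal E$. Therefore
$$\mathbb E\sum_t\sum_{j,j'}\frac{\phi_t(j,j')}{N^j(t)N^{j'}(t)}\le8p\ell KM+1.\tag{1}$$

The steps at which both $j$ and $j'$ are residents form an interval, on which $1/(N^jN^{j'})$ is nonincreasing. Every $p$ consecutive steps of this interval include one with $\phi_t=1$. Comparing each block of $p$ steps with the previous block gives
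$$\sum_t\frac1{N^j(t)N^{j'}(t)}\le p+p\sum_t\frac{\phi_t(j,j')}{N^j(t)N^{j'}(t)}.$$
At most $2KM$ ordered pairs are ever active together. By (1), $\sum_t\mathbb E[\varepsilon_t^2]\lesssim KM$. Cauchy–Schwarz gives $\sum_t\mathbb E[\varepsilon_t]\lesssim\sqrt{KMT}$. The launch probabilities give $\mathbb E[W]\le\ell\sum_t\mathbb E[\varepsilon_t]$.

*Newcomers.* Fix $t$ and the window $[t,t+3\tau)$. Let $J_t$ count the arrivals in it. Let $O_t$ count the players whose last step as a newcomer lies in it. Let $C_t$ count the tests in progress at $t$ whose claim, if reached, would meet it. No other test can claim in the window. We have
$$\sum_tJ_t\le3\tau M,\qquad\sum_tO_t\le3\tau M,\qquad\sum_tC_t\lesssim W.$$
So the steps with $J_t>K$ or $C_t>H_t/2$ contribute $\lesssim M+W$ to $\sum_tH_t$.

At any other step there are at least $H_t$ vacant arms, and at least $H_t/2$ of them cannot be claimed in the window. Draw in advance the next three attempt arms of every current or arriving newcomer. There are at most $2K$ such players.

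Call a current newcomer *lucky* if her second draw is one of these vacant arms and differs from all the other players' draws. This has probability at least
$$\frac{H_t}{2K}(1-1/K)^{6K}\ge4^{-6}\frac{H_t}{2K}.$$
Her second attempt would begin in $[t+\tau,t+2\tau)$. It is undisturbed unless an attempt in progress at $t$ succeeded on that arm. Lucky players have distinct second draws. By Lemma 5(4), there are thus at most $2O_t$ of them on $\overline{\mathcal E}$.

It follows that $H_t^2/K\lesssim\mathbb E[O_t+K\mathbb 1_{\mathcal E}\mid\mathcal F_t]$ at these steps. Summing and applying Cauchy–Schwarz gives $\sum_t\mathbb E[H_t]\lesssim\sqrt{KMT}$.

Finally, $U\le4\sqrt\tau\,W+\sum_tH_t$. ∎

### B.4 Proof of Lemma 2

Work on $\overline{\mathcal E}$. There are at most $U$ visits and at most $U$ tenures. Call a pull *irregular* if it is neither a home pull nor a sampling pull. Each visit makes at most $3\tau$ irregular pulls.

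By Lemma 5, a collision involves at most one home pull and at most one sampling pull. If it involves no irregular pull, it is between a seated test and a tenure on the same arm. Each test meets at most one tenure that began by its first seated step. Each tenure meets at most $2\ell^4$ tests that were already seated when it began. By (G5), the number of *spoiled* pulls, meaning irregular or collided ones, is $\lesssim U$. Each costs at most one.

It remains to bound the collision-free sampling pulls of a test with duration $d$. Such a pull costs at most $|y-\mu_k|+(\mu_{h^j}-y)_+$, and never more than one.

For the $n$-th such pull with $n\ge2$, we have $|y-\mu_k|\le\delta_i+2\sqrt{\ell/(n-1)}$. Since $d\le w_i$, these terms sum to $\lesssim\sqrt d$.

For the second term, note that $L^j<y$ at every sampling pull. Consider a tenure that contains such a pull and has $\mu_{h^j}>y$. If it began with a move of scale $i'$, then by Lemma 5(1) that move set the level to a point of $\delta_{i'}\mathbb Z\cap(y-6\delta_{i'},y)$. So there are at most $6\ell+1$ such tenures.

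Between two successive sampling pulls there is a free step, which carries a spoiled pull or a collision-free home pull. In each of these tenures, discard the test's first sampling pull. Also discard every sampling pull with no collision-free home pull since the previous one. Over all tests, a spoiled pull causes at most $\ell$ discards.

At the $n$-th remaining pull of the tenure, $\mu_{h^j}-y\le\mu_{h^j}-L^j\le2\sqrt{\ell/n}$. These terms also sum to $\lesssim\sqrt d$. Summing over tests proves the lemma. ∎

### B.5 Proof of Lemma 3

#### Step 1: locating the loss

Fix $t$. Rank the active players by increasing level, $L_{(1)}\le L_{(2)}\le\cdots$. Rank the vacant arms by decreasing mean, $\nu_1\ge\nu_2\ge\cdots$. Put $\gamma_n=\nu_n-L_{(n)}$ whenever both terms exist.

On $\overline{\mathcal E}$, the number of vacant arms among the best $m_t$ equals the number of players without a home among them. Hence step $t$ contributes at most $\sum_n(\gamma_n)_+$ to $\mathsf B$. Suppose this is positive. Let $r$ maximize $r\gamma_r$, and write $\gamma=\gamma_r$. The contribution is then at most $\ell r\gamma$.

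Choose $i$ so that $\delta=2^{-i}$ satisfies $3\ell\delta\le\gamma<6\ell\delta$. Steps with $i\ge\ell$ contribute $\lesssim1$ in total, so assume $i<\ell$.

Let $r'=\lfloor r/2\rfloor+1$. Maximality gives $\gamma_{r'}<2\gamma$, so $\nu_{r'}-\nu_r<\gamma$. Therefore some interval $[x,x+\delta)$ with $x\in\delta\mathbb Z\cap[0,1]$ contains the means of a set $V$ of arms of ranks $r',\dots,r$, where
$$r/(14\ell)\le|V|\le r.$$
Thus **step $t$ contributes $\lesssim\delta|V|$.**

Let $z=\lfloor L_{(r)}\rfloor_i$. Let $S_t$ be the set of active players with level below $z+\delta$, and put $a_t=|S_t|\ge r$. Every member of $S_t$ with rank at least $r'$ satisfies
$$(x-\lfloor L^j\rfloor_i)/\delta\in[3\ell,12\ell].\tag{2}$$
Indeed, this integer lies strictly between $\gamma/\delta-1$ and $2\gamma/\delta+1$.

Call a player *low* if her level is below $x-\ell^6\delta$. If there are $n\ge1$ low players, then $n<r'$ and $\gamma_n>\ell^6\delta$. By the maximality of $r$,
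$$\#\{\text{low players}\}\le6r/\ell^5\le|V|/\ell^3.\tag{3}$$

Consider the window $I=[t,t+2w_i)$, and define
$$D=H_t+A\varepsilon_t/\delta+J+Y+F,$$
where

- $J$ counts the arrivals in $I$;
- $Y$ counts the campaigns of scale at most $i$ in progress at $t$;
- $F$ counts the tests of scale above $i$ in progress at $t$ whose claim, if reached, would meet $I$.

Call step $t$ *calm* if $D\le|V|/\ell^3$. All these objects are $\mathcal F_t$-measurable, because the schedule is fixed.

#### Step 2: steps that are not calm

Such a step contributes $\lesssim\delta\min\{K,D\}$. Fix $i$ and sum over $t$, treating each part of $D$ separately.

The first two parts are bounded by Lemma 1.

A campaign of scale $i'\le i$ is counted in $Y$ at most $2w_{i'}$ times, and $\delta w_{i'}\lesssim1/\delta_{i'}$. Hence $\delta\sum_tY\lesssim W$.

A test of scale $i'>i$ counted in $F$ is at least $w_{i'}-\tau-2w_i\ge w_{i'}/4$ steps old. A campaign contains at most four such tests, and each is counted at most $3w_i$ times. Hence $\delta\sum_tF\lesssim W$.

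Finally,
$$\delta\sum_t\min\{K,J\}\le\min\{KT\delta,\ 8\tau M/\delta\}\le\sqrt{8\tau KMT}.$$
Summing over the $\ell$ scales, these steps contribute $\lesssim\sqrt{KMT}$ in expectation.

#### Step 3: progress at a calm step

Let $t$ be calm. A *witness* is a resident in $S_t$ with rank at least $r'$ and $N^j(t)\ge A/\delta$. At most $A\varepsilon_t/\delta$ residents have smaller counters. So there are at least $a_t-r/2-D\ge a_t/4$ witnesses.

Fix a witness $j$, and call the campaign of scale $i$ that she may launch at $t$ the *marked* campaign. Draw its arms and offsets $(k_n,G_n)_{n\ge1}$ in advance. Let $\Pr_*$ condition on $\mathcal F_t$, on the success of its launch coin, and on this list. All other future draws keep their distributions.

A *threat* is a visit started in $I$, outside the marked campaign, that is one of the following:

- an attempt;
- a test of some scale $i'\le i$ with $|y-\lfloor x\rfloor_{i'}|\le3\delta_{i'}$.

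A threat is *exact* if it is an attempt or has $y=\lfloor x\rfloor_{i'}$. Given the past and given that a visit is a threat, it is exact with probability at least $1/\sum_{|u|\le3}2^{|u|}=1/29$. Its arm is independent and uniform.

Obtain $V_0$ from $V$ by deleting the arms of three kinds of visits in progress at $t$: attempts, tests of scale at most $i$, and tests counted in $F$. Then $|V_0|\ge|V|-D\ge3|V|/4$. A test of scale above $i$ that starts in $I$ cannot claim within $I$. Together with Lemma 5(1), this gives the following property.

> **(P)** On $\overline{\mathcal E}$, a player can become heavy on an arm of $V_0$ during $I$ only through a threat on that arm or through the marked campaign.

Call an arm *crowded* while more than $\ell^2$ tests of scale at most $i$ are seated on it. By (G7), at any step of $I$ the number of running campaigns of scale at most $i$ is at most
$$Y+\ell(H_t+J)+32\tau\varepsilon_t/\delta+\ell\le\ell(D+1)\le2\ell|V|.$$
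So on $\overline{\mathcal E}$, at most $2|V|/\ell$ arms are crowded at any step of $I$.

**Lemma 7.** For every $k^*\in V_0$,
$$\Pr{}_*[\text{some threat draws }k^*]\le\tfrac14+10^5K\Pr{}_*[\mathcal E].$$

*Proof.* The plan is to show that many threats would produce more progress than the few players able to make threats can achieve.

Put $\beta=\Pr_*[\mathcal E]$ and $n_0=\lceil K/400\rceil$. Order the threats by starting time, breaking ties in a fixed order. Let $Z$ be the minimum of their number and $n_0$.

Call one of the first $Z$ threats *clean* if it is exact, its arm is in $V_0$ and is not crowded at its start, and no other of the first $Z$ threats draws that arm. Let $X$ be the number of clean threats.

*Lower bound on $X$.* On $\overline{\mathcal E}$, at least $|V|/2$ arms of $V_0$ are uncrowded at every step. So, ignoring the last requirement, the expected count is at least $\mathbb E_*[Z]\,|V|/(58K)-K\beta$. The expected number of pairs among the first $Z$ threats that share an arm of $V_0$ is at most $\mathbb E_*[Z](n_0-1)|V|/K^2$. Each pair removes at most two threats. Therefore
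$$\mathbb E_*[X]\ge\frac{|V|}{100K}\,\mathbb E_*[Z]-K\beta.\tag{4}$$

*Few players make threats.* On $\overline{\mathcal E}$, a threat of scale $i'$ by a player who is active and not low at $t$ satisfies
$$x-\ell^6\delta+(2\ell-1)\delta_{i'}<y\le x+3\delta_{i'}.$$
This forces $\delta_{i'}\le\ell^5\delta$. Hence every player who makes a threat is of one of these kinds:

- she is low at $t$, is a newcomer at $t$, or arrives in $I$;
- she owns a campaign counted in $Y$;
- she is a resident at $t$ and launches in $I$ an unmarked campaign with $\delta_{i'}\le\ell^5\delta$.

The expected number of launches of the last kind is at most $2w_i\cdot2\ell^5\delta\,\varepsilon_t\le A\varepsilon_t/\delta$. By (3) and calmness, the expected number of players of all these kinds is at most $2|V|/\ell^3$.

*Each player makes few clean threats.* Work on $\overline{\mathcal E}$. At most one clean threat lies on an arm claimed by the marked campaign, and we set it aside.

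Suppose a remaining clean threat ends before a later clean threat of the same player starts. All threats begun by then are among the first $Z$. By (P), the earlier threat was undisturbed, so Lemma 5(4) applies.

If it was an attempt, the player is now a resident and makes no further attempts. If it was a test of scale $i'$, her level is now at least $\lfloor x\rfloor_{i'}-3\delta_{i'}$. By (G2), none of her later tests of scale $i'$ is a threat.

So she has at most one remaining clean attempt. Her remaining clean tests of any one scale pairwise overlap in time, so they share a step and number at most $\ell$. In total she makes at most $\ell^2+2$ clean threats. This gives
$$\mathbb E_*[X]\le2(\ell^2+2)|V|/\ell^3+K\beta.\tag{5}$$

By (4) and (5), $\mathbb E_*[Z]/K\le300/\ell+200K\beta$. If a threat draws $k^*$, then either one of the first $Z$ threats does, or $Z=n_0$. The probability of this is at most $\mathbb E_*[Z]/K+\mathbb E_*[Z]/n_0\le401\,\mathbb E_*[Z]/K$. The claim follows for $C_0$ large. ∎

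Call a campaign of scale $i$ *successful* if, while it runs, its player leaves or her rounded level $\lfloor L^j\rfloor_i$ increases. Define
$$c(k)=\frac1{\max\{\delta,|\mu_k-x|\}},\qquad \Phi_i(x)=\sum_{k=1}^Kc(k).$$

**Lemma 8.** For a witness $j$ at a calm step $t$,
$$\frac{|V|}{N^j(t)\,\Phi_i(x)}\lesssim\Pr[\text{the marked campaign is launched and successful}\mid\mathcal F_t]+K\Pr[\mathcal E\mid\mathcal F_t].$$

*Proof.* Let $g$ be the integer in (2). Suppose that $\overline{\mathcal E}$ holds and that the marked campaign is launched but unsuccessful. Then its $n$-th target is $x+(G_n-g)\delta$, which is within $10\ell\delta$ of $x$.

We claim that a test of this campaign on arm $k$ has duration $d$ with
$$\sqrt d\le22\ell\delta\,c(k)\sqrt{w_i}.\tag{6}$$
If $|\mu_k-x|\le22\ell\delta$, this follows from $d\le w_i$. Otherwise $|\mu_k-y|-\delta\ge1/(2c(k))$. By (G1), the test is then dropped once it has more than $16\ell c(k)^2$ collision-free samples. Since $c(k)\ge1$, we get $d\le3\tau+18\ell^2p\,c(k)^2\le4\tau c(k)^2$, which implies (6).

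Let $\mathcal A_n$ be the event that
$$\sum_{n'<n}c(k_{n'})<\frac1{22\ell\delta},\qquad k_n\in V_0,\qquad G_n=g.$$
These events depend only on the list. They are disjoint, because $c=1/\delta$ on $V_0$. By Markov's inequality, the first condition has probability at least $1/2$ whenever $n-1\le K/(44\ell\delta\Phi_i(x))$. Therefore
$$\sum_n\Pr[\mathcal A_n\mid\mathcal F_t]\ge\frac{K}{88\ell\delta\Phi_i(x)}\cdot\frac{3|V|}{4K}\cdot\frac1{10\ell}.\tag{7}$$

Now condition on $\mathcal F_t$, on the success of the launch coin, and on $\mathcal A_n$. On $\overline{\mathcal E}$, an unsuccessful campaign reaches its $n$-th test, by (6). This test has target $x$ and runs within $I$. It cannot end with $L^j\ge x-3\delta$, since that would make the campaign successful. By Lemma 5(4) and (P), either $k_n$ is crowded at its start, or some threat draws $k_n$.

Until it is used, $k_n$ is uniform on $V_0$ and independent of the play. So the first alternative occurs together with $\overline{\mathcal E}$ with probability at most $(2|V|/\ell)/|V_0|\le1/4$. Lemma 7, averaged over the lists in $\mathcal A_n$, bounds the second alternative.

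The conditional probability of success is thus at least $1/2$ minus $O(K)$ times the conditional probability of $\mathcal E$. Multiply by $\Pr[\mathcal A_n\mid\mathcal F_t]$ and by the coin probability $\delta/N^j(t)$. Summing over $n$ and using (7) proves the lemma. ∎

#### Step 4: summing over calm steps

Fix a triple $(i,x,z)$, and consider the calm steps that select it. Let $\mathcal P$ be the set of pairs $(j,t)$ in which $t$ is such a step, $j$ is a witness, and her marked campaign is launched and successful.

Multiply Lemma 8 by $N^j(t)/a_t$ and sum over the witnesses, of whom there are at least $a_t/4$. Since $N^j\le A+T$, Lemma 4 makes all terms on $\mathcal E$ negligible. Writing $V_t$ for the set $V$ of step $t$, we obtain
$$\mathbb E\sum_t|V_t|\lesssim\Phi_i(x)\Big(\mathbb E\Big[\mathbb 1_{\overline{\mathcal E}}\sum_{(j,t)\in\mathcal P}\frac{N^j(t)}{a_t}\Big]+\frac1K\Big).\tag{8}$$

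Each player appears in at most $10\ell^2$ pairs. Indeed, by (2) her rounded level at launch takes at most $10\ell$ values. All successful campaigns launched at one value are running at the step when she leaves that value or the system, so there are at most $\ell$ of them.

A witness has $N^j(t)\ge A/\delta\ge6A$. On $\overline{\mathcal E}$, Lemma 6 therefore gives
$$\sum_{(j,t)\in\mathcal P}\frac{N^j(t)}{a_t}\le32\tau\sum_sq_s\sum_{\substack{(j,t)\in\mathcal P\\T^j_{\rm start}\le s<t}}\frac1{a_t}.$$

Fix $s$ and order the pairs in the inner sum by decreasing $t$. Let $t_n$ be the time of the $n$-th pair. The players in the first $n$ pairs arrived by step $s$. Each of them is still active, with level below $z+\delta$, at some time at least $t_n$. Levels never decrease, so they all belong to $S_{t_n}$.

Thus $a_{t_n}\ge n/(10\ell^2)$. There are at most $10\ell^2K$ such pairs, so the inner sum is $\lesssim1$. Since $\sum_sq_s\le U/K$ and $U\ge1$, inequality (8) becomes
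$$\mathbb E\sum_t|V_t|\lesssim\Phi_i(x)\,\mathbb E[U]/K.$$

For each $(i,x)$, (2) allows at most $10\ell$ values of $z$. For each $i$, a harmonic sum gives
$$\sum_{x\in\delta_i\mathbb Z\cap[0,1]}\delta_i\Phi_i(x)=\sum_k\sum_x\frac{\delta_i}{\max\{\delta_i,|\mu_k-x|\}}\lesssim K.$$
So the calm steps contribute $\lesssim\mathbb E[U]$ to $\mathsf B$. Together with Step 2 and Lemma 1, this proves Lemma 3, and hence Theorem 1. ∎

## Appendix C. Proof of Theorem 2

We adapt the change-of-measure argument of Auer et al. (2002). Replace $m$ by $\min\{m,\lfloor K/2\rfloor\}$ and then $M$ by $\min\{M,mT\}$. This changes the claimed bound by at most a constant factor.

Use $b=\lfloor M/m\rfloor$ successive groups of $m$ players, each active for $n=\lfloor T/b\rfloor$ steps. The groups do not overlap, so none observes another's rewards.

Make each arm *good* independently with probability $\rho=m/K\le1/2$. Good arms have mean $1/2+\Delta$ and the others have mean $1/2$, where
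$$\Delta=\min\Big\{\frac14,\ \frac1{20}\sqrt{\frac K{mn}}\Big\}.$$
If $g$ is the number of good arms, then
$$\mathbb E\min\{m,g\}\ge m\,\mathbb E\big[1-(1-1/m)^g\big]=m\big(1-(1-1/K)^K\big)\ge0.63m.$$

Fix a group, and let $n_k\le n$ be its number of collision-free pulls of arm $k$. Write $\mathbb E_{1,k}$ and $\mathbb E_{0,k}$ for expectation given that $k$ is good and that it is not, respectively.

The divergence of the group's history under the second law from that under the first is at most $4\Delta^2\mathbb E_{0,k}[n_k]\le8\Delta^2\mathbb E[n_k]$. Pinsker's inequality gives
$$\mathbb E_{1,k}[n_k]\le\mathbb E[n_k]+2n\Delta\sqrt{\mathbb E[n_k]}.$$
Since $\sum_kn_k\le mn$, the expected number of collision-free pulls of good arms is
$$\rho\sum_k\mathbb E_{1,k}[n_k]\le\frac{mn}2+2\Delta mn\sqrt{\frac{mn}K}\le0.6\,mn.$$

Each group therefore has average regret at least $0.03\Delta mn$. We have $bn\ge T/2$ and $mn\le2m^2T/M$. So the total average regret is at least $c\min\{mT,\sqrt{KMT}\}$, and some choice of good arms has at least this regret. ∎

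## Appendix D. Technical Lemmas

Let $X_1,X_2,\ldots\in[0,1]$ be adapted to a filtration, and let $P_s$ be the conditional expectation of $X_s$ given the past. A sequence that stops early is padded with zeros.

**Lemma 9 (Azuma–Hoeffding).** For every $n$,
$$\Pr\Big[\Big|\sum_{s\le n}(X_s-P_s)\Big|>\sqrt{n\ell}\Big]\le2e^{-2\ell}.$$

**Lemma 10 (Chernoff bound for adapted variables).**
$$\Pr\Big[\exists n:\ \sum_{s\le n}X_s>2\sum_{s\le n}P_s+\ell/2\Big]\le e^{-\ell/2}.$$

*Proof.* The conditional expectation of $e^{X_s}$ is at most $1+(e-1)P_s\le e^{2P_s}$. So $\exp\big(\sum_{s\le n}(X_s-2P_s)\big)$ is a nonnegative supermartingale, and Ville's inequality applies. ∎
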